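# OPTIMALLY SPARSE REPRESENTATIONS OF SAMPLED 3D DATA WITH $C^2$ SURFACE SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shearlets approximate functions on $\mathbb R^3$ that are $C^2$ away from a $C^2$ surface with squared $N$-term error $O(N^{-1}(\log N)^2)$. We determine how much of this sparsity survives sampling. The data are point values on a grid of mesh $1/n$ with a uniformly random offset. The transform is any Parseval frame of $\ell^2(\mathbb Z^3)$, which may have any redundancy and may depend on $n$ and $N$. The error is the mean energy outside the $N$ largest coefficients, in the worst case over the class. We prove that the least possible error has order

$$n^{-1}\quad\text{for } n(\log n)^2\le N\le n^{3/2},\qquad\qquad N^{-2/3}\quad\text{for } n^{3/2}\le N\le cn^2 .$$

In particular, the best rate that holds uniformly in the resolution is $N^{-2/3}$. In the second range the optimum is attained by a lapped cosine basis with block length of order $nN^{-1/3}$. The lower bound $n^{-1}$ persists up to $N=cn^{3/2}$ when the samples are local averages against any fixed compactly supported probability measure. The proofs rest on Kakeya-type estimates for the lines into which aliasing wraps the spectrum of a surface.

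**Key words.** Aliasing, frames, lapped transforms, nonlinear approximation, shearlets, sparsity.

**AMS subject classifications.** 42C15, 42C40, 41A46, 94A20

## 1. Introduction.

Volumetric data are often dominated by the surfaces that separate one material from another. The theory of directional multiscale systems was developed to show that such boundaries can be compressed by thresholding a fixed linear transform, with no need to locate them first. In the plane this was established for curvelets by Candès and Donoho [3] and for shearlets by Guo and Labate [9]. In three dimensions, Guo and Labate [10] constructed a Parseval frame of shearlets whose $N$-term approximations satisfy

$$\|f-f_N^S\|_2^2\le C\,N^{-1}(\log N)^2 \tag{1.1}$$

whenever $f$ is $C^2$ away from a $C^2$ surface. Kutyniok, Lemvig and Lim [12] obtained the same estimate with compactly supported frames. The exponent in (1.1) cannot be improved even by adaptive expansions of polynomial search depth, while wavelets only give $N^{-1/2}$.

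These theorems concern functions of a continuous variable, but the transforms are applied to arrays of voxels. Indeed, one of the arguments made for shearlets in [10] is that shears respect the integer lattice, so that the continuous and digital theories can be treated together. Faithful digital transforms have been built [2, 13, 16]. This leaves a basic question: *what is the optimal sparsity of the sampled data, and which transform attains it?*

We answer this question. Let $R(n,N)$ be the least worst-case energy left outside the $N$ largest coefficients, over all discrete Parseval frames, for point samples on a randomly shifted grid of mesh $1/n$. The precise definition is (2.2). For large $n$ we obtain the following orders.

| Range of $N$ | Order of $R(n,N)$ | Upper bound given by |
|---|---|---|
| $2\le N\le n(\log n)^2$ | $N^{-1}$, up to a factor $(\log N)^2$ | shearlets |
| $n(\log n)^2\le N\le n^{3/2}$ | $n^{-1}$ | shearlets |
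| $n^{3/2}\le N\le c_0n^2$ | $N^{-2/3}$ | lapped cosine bases |
| $C_0n^2\le N\le c_0n^3$ | $N^{-4/3}$ | wavelets |

The first and last rows follow from (1.1) and classical arguments. The contribution of this paper is the two middle rows.

The second row is a barrier. Raising the number of coefficients from $n(\log n)^2$ to $n^{3/2}$ improves the optimal error by at most a constant factor. The lower bound holds on average over an explicit distribution of surfaces, so it also applies to a frame learned from that distribution. It is not caused by a lack of sparse expansions: the same arrays are approximated at the rate (1.1) by combinations of $N$ sampled shearlets (Section 5.1). Thus the agreement between adaptive expansions and fixed transforms, which is the main conclusion of the continuous theory, fails on a grid by a power of $n$.

The third row says that beyond the barrier an orthonormal basis of windowed cosines on cubes is optimal. Elongated atoms and redundancy improve on it by at most a constant factor.

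Approximation of sampled piecewise smooth data by particular adaptive schemes has been studied in [4, 14]. The classical lower bounds for arbitrary systems come from embedded hypercubes (Kashin [11], Donoho [7]; see also [10, 12]), and for the present class they give $N^{-1}$. We know of no earlier bound that measures the cost of aliasing for all frames. Our proof also starts from a hypercube, but combines it with an uncertainty principle between different aliases of one frequency. This is related in spirit to uncertainty principles for pairs of bases [8]. The geometric arguments borrow from the bush and hairbrush methods of Bourgain [1] and Wolff [19], and from the row–column splitting of matrices used by Varopoulos [17]. The lapped basis is Malvar's [15], and the relation between its block size and frequency range is the scaling of wave atoms [6].

**Remark.** As in [10, Sec. 5.1], optimality for a redundant frame refers to the size of its coefficients. For a Parseval frame the discarded energy is an upper bound for the squared reconstruction error, and our lower bounds concern the discarded energy. For orthonormal and Riesz bases they are also lower bounds for the error of best $N$-term approximation.

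### 1.1. Outline.

Section 2 describes the model and the lapped cosine basis. Section 3 states the results and reduces the main theorem to three estimates. The proofs are in Section 4. Section 5 discusses adaptivity and the role of the assumptions.

## 2. The sampled model and its representations.

Fix $A\ge A_0$, where $A_0$ is a sufficiently large absolute constant. Let $\mathcal E^2(A)$ consist of the functions

$$f=f_0+f_1\mathbf 1_B .$$

Here $f_0,f_1$ are supported in $[0,1]^3$ and have $C^2$ norm at most $1$. The set $B\subset[0,1]^3$ is closed with $C^2$ boundary, and each boundary point is touched from inside and from outside by a ball of radius $1/A$. This is the model of [10], with the regularity of the boundary expressed without charts.

For an integer $n$ and an offset $\tau\in[0,1]^3$, the *point samples* of $f$ are

$$S_\tau f(k)=f\big((k+\tau)/n\big),\qquad k\in\mathbb Z^3 .$$

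More generally, a *sampling kernel* is a compactly supported Borel probability measure $\kappa$ on $\mathbb R^3$, and

$$S^\kappa_\tau f(k)=\int f\big((k+\tau+s)/n\big)\,d\kappa(s).$$

Point samples and averages over voxels are both special cases.

Let $0<\lambda\le1$. A countable family $\Phi=(\phi_i)$ in $\ell^2(\mathbb Z^3)$ is a *$\lambda$-frame* if

$$\lambda\|u\|^2\le\sum_i|\langle u,\phi_i\rangle|^2\le\|u\|^2\qquad\text{for all }u\in\ell^2(\mathbb Z^3).$$

Every frame has this form after scaling, and $\lambda=1$ gives the Parseval frames. Note that $\|\phi_i\|\le 1$. Put

$$\sigma_N(u)^2=\sigma_N(u,\Phi)^2=\min_{\#I\le N}\sum_{i\notin I}|\langle u,\phi_i\rangle|^2 .$$

We will use the elementary inequalities

$$\sigma_{2N}(u-v)\le\sigma_N(u)+\sigma_N(v),\qquad \sigma_N(u)\le\sigma_N(v)+\|u-v\|. \tag{2.1}$$

The quantity to be determined is

$$R_\kappa(n,N)=\inf_{\Phi\text{ Parseval}}\ \sup_{f\in\mathcal E^2(A)}\ \frac1{n^3}\int_{[0,1]^3}\sigma_N(S^\kappa_\tau f,\Phi)^2\,d\tau . \tag{2.2}$$

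For point samples we write $R(n,N)$. The normalization agrees with that of (1.1), because

$$n^{-3}\int_{[0,1]^3}\|S_\tau g\|^2\,d\tau=\|g\|_{L^2(\mathbb R^3)}^2 . \tag{2.3}$$

Throughout, $e(t)=e^{2\pi it}$ and $\mathbb T^3=\mathbb R^3/\mathbb Z^3$. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $A$, $\lambda$ and $\kappa$ only. We always assume $n\ge n_0$, where $n_0$ is such a constant.

### 2.1. The lapped cosine basis.

Let $L$ be a positive even integer. For $l\in\mathbb Z$ and $0\le m<L$, set

$$b_{l,m}(lL+k)=\sqrt{\tfrac2L}\,\sin\Big(\tfrac{\pi}{2L}\big(k+\tfrac12\big)\Big)\cos\Big(\tfrac\pi L\big(m+\tfrac12\big)\big(k+\tfrac{L+1}2\big)\Big),\qquad 0\le k<2L, \tag{2.4}$$

and let $b_{l,m}$ vanish elsewhere. These sequences form an orthonormal basis of $\ell^2(\mathbb Z)$ [15]. Their threefold tensor products form an orthonormal basis $\Phi_L$ of $\ell^2(\mathbb Z^3)$.

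### 2.2. Significance.

The following heuristic explains the exponents. It is not used in the proofs.

Measure lengths in voxels. To reach the error $1/(nM)$, with $M\ge1$, one must account for frequencies of $f$ up to $M$ cycles per voxel. On a cube of side $L=\sqrt{n/M}$, the surface is within $O(1/M)$ of a plane, so the relevant spectrum lies along a normal segment of length $M$. Sampling wraps this segment around $\mathbb T^3$, where it meets about $ML$ frequency cells of side $1/L$. There are about $(n/L)^2$ cubes on the surface. Local Fourier analysis therefore needs

$$N\approx (n/L)^2ML=(nM)^{3/2}$$

coefficients, and its error is $N^{-2/3}$.

In the continuum a frequency determines the normal direction. This allows a shearlet system to merge the coefficients along the segment into a few. On the torus, a frequency has about $M^3$ lifts of size $M$, and they point in different directions. The task is to prove that no frame can merge coefficients along all of these directions at once.

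## 3. Main Results.

**Theorem 3.1.** *There are constants $c_0,C_0>0$ such that, for point samples and $n\ge n_0$:*

1. *$N^{-1}\lesssim R(n,N)\lesssim N^{-1}(\log N)^2$ for $2\le N\le n(\log n)^2$;*
2. *$R(n,N)\asymp n^{-1}$ for $n(\log n)^2\le N\le n^{3/2}$;*
3. *$R(n,N)\asymp N^{-2/3}$ for $n^{3/2}\le N\le c_0n^2$;*
4. *$R(n,N)\asymp N^{-4/3}$ for $C_0n^2\le N\le c_0n^3$.*

*The lower bounds also hold if the infimum in (2.2) is taken over all $\lambda$-frames, for fixed $\lambda$. The upper bounds in 3 and 4 are attained by orthonormal bases.*

**Corollary 3.2.** *For point samples, $\ \sup_{n\ge n_0}R(n,N)\asymp N^{-2/3}$ as $N\to\infty$.*

The barrier, and its end at $N\asymp n^{3/2}$, are also present for averaged samples.

**Theorem 3.3.** *For every sampling kernel $\kappa$ there is $c>0$ such that, for $n\ge n_0$,*

$$R_\kappa(n,N)\asymp n^{-1}\qquad\text{for } n(\log n)^2\le N\le cn^{3/2}.$$

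*The lower bound holds for all $\lambda$-frames. Moreover, $R_\kappa(n,N)\lesssim N^{-2/3}$ for $1\le N\le n^2$.*

### 3.1. Arguments and constructions.

The main work is in the following lower bound. The distribution in it is chosen before the frame and the offset.

**Theorem 3.4.** *For $n\ge n_0$ and $1\le N\le c_0n^2$ there is a probability distribution $\pi$ on $\mathcal E^2(A)$ such that, for every $\lambda$-frame $\Phi$ and every $\tau$,*

$$n^{-3}\,\mathbb E_{f\sim\pi}\,\sigma_N(S_\tau f,\Phi)^2\gtrsim\min\{n^{-1},N^{-2/3}\}.$$

It is matched by the lapped cosine basis.

**Theorem 3.5.** *Let $\kappa$ be a sampling kernel and $1\le N\le n^2$. There is an even integer $L\asymp nN^{-1/3}$ such that*

$$\sup_{f\in\mathcal E^2(A)}n^{-3}\int\sigma_N(S^\kappa_\tau f,\Phi_L)^2\,d\tau\lesssim N^{-2/3}.$$

The remaining estimates use standard methods.

**Proposition 3.6.**

(a) *For every sampling kernel and $N\ge2$, $\ R_\kappa(n,N)\lesssim N^{-1}(\log N)^2+n^{-1}$.*

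(b) *For $N\ge C_0n^2$, an orthonormal wavelet basis gives $R(n,N)\lesssim N^{-4/3}$.*

(c) *We have $R(n,N)\gtrsim N^{-1}$ for $1\le N\le cn$, and $R(n,N)\gtrsim N^{-4/3}$ for $1\le N\le c_0n^3$. Both bounds hold for all $\lambda$-frames.*

**Proof of Theorem 3.1 and Corollary 3.2.** The upper bounds in 1 and 2 follow from Proposition 3.6(a). Those in 3 and 4 are Theorem 3.5 and Proposition 3.6(b). Integrating Theorem 3.4 in $\tau$ gives the lower bounds in 2 and 3, and also that in 1 for $N\ge cn$. The other lower bounds are Proposition 3.6(c).

For the upper bound in the corollary, use Theorem 3.5 if $N\le n^2$, Proposition 3.6(b) if $N\ge C_0n^2$, and monotonicity in $N$ in between. For the lower bound, take $n=\lceil N^{2/3}\rceil$ in Theorem 3.4. □

## 4. Proofs of Main Theorems.

In Sections 4.1–4.6 we fix a $\lambda$-frame and an offset $\tau$. We use the variable $y=nx=(y',y_3)$ and identify $\mathbb Z^3$ with $\Lambda=\mathbb Z^3+\tau$. Thus $S_\tau f$ is the restriction of $f(\cdot/n)$ to $\Lambda$.

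### 4.1. Random surfaces.

Fix a smooth $\rho\ge0$ with $\|\rho\|_{C^2}\le1$, supported in the ball of radius $1/100$ about the center of the unit cube. We require $\rho$ to be a positive constant on the concentric ball of half that radius. Write $\rho_n(y)=\rho(y/n)$. Fix also $b\in C_c^\infty((0,1)^2)$ with $0\le b\le1$ and $b=1$ on $[\frac14,\frac34]^2$.

Let $L$ be a power of two with $4\le L\le c_*n$, where $c_*$ is a small absolute constant. Let $\mathcal Q_L$ be the grid of squares $Q=L(q+[0,1)^2)$, $q\in\mathbb Z^2$, and put

$$b_Q(y')=b(y'/L-q),\qquad w_Q(y)=\rho_n(y)\,b_Q(y').$$

For $\alpha\in\mathbb R^2$ write $\nu_\alpha=(\alpha,1)$. Given $0<H\le L^2/n$, define

$$g_{\alpha,\beta,\omega}(y)=\rho_n(y)\,\mathbf 1\Big[\nu_\alpha\cdot y\le\beta+H\sum_Q\omega_Qb_Q(y')\Big], \tag{4.1}$$

where $\alpha\in[0,1]^2$, $\beta\in[0,3n]$ and $\omega_Q\in\{0,1\}$.

The function $f(x)=g_{\alpha,\beta,\omega}(nx)$ belongs to $\mathcal E^2(A_0)$. Indeed, in the variable $x$ the bounding surface is a graph $x_3=E(x')$ with $|\nabla E|\le2$ and with $|D^2E|$ bounded by an absolute constant. If the graph misses the ball supporting $\rho$, then $f$ is $\rho$ or $0$. Otherwise, let $D_r$ be the disc of radius $r$ about $(\frac12,\frac12)$. Fix a smooth convex body lying between $D_{1/100}\times[-\frac1{10},0]$ and $D_{1/50}\times[-\frac1{10},0]$. Its image $B$ under $(x',x_3)\mapsto(x',x_3+E(x'))$ is admissible, and $f=\rho\mathbf 1_B$.

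Let $\pi_{L,H}$ be the distribution of $f$ when $\alpha$, $\beta$ and all the $\omega_Q$ are independent and uniform.

For $\gamma=(i,Q)$ with $Q\in\mathcal Q_L$, define

$$F_\gamma(\xi)=\sum_{y\in\Lambda}w_Q(y)\overline{\phi_i(y)}\,e(-\xi\cdot y),\qquad a_\gamma^2=\sum_{y\in\Lambda,\ y'\in Q}\rho_n(y)^2|\phi_i(y)|^2 .$$

We discard the indices with $a_\gamma=0$. The function $|F_\gamma|$ is $\mathbb Z^3$-periodic, and norms of periodic functions are always taken on $\mathbb T^3$. Plancherel's theorem and the upper frame bound give

$$\|F_\gamma\|_2\le a_\gamma,\qquad \sum_Qa_{i,Q}^2\le1,\qquad\sum_\gamma a_\gamma^2\lesssim n^3. \tag{4.2}$$

Applying both frame bounds to the sequences $w_Q(y)e(-\xi\cdot y)$ gives

$$\sum_\gamma|F_\gamma(\xi)|^2\asymp n^3\qquad\text{for every }\xi\in\mathbb R^3. \tag{4.3}$$

We will also need the horizontal maximal function

$$F_\gamma^*(\xi)=\sup\{|F_\gamma(\xi+(\zeta,0))|:\ \zeta\in\mathbb R^2,\ |\zeta|\le3/L\}.$$

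It satisfies

$$\|F_\gamma^*\|_2\lesssim a_\gamma . \tag{4.4}$$

To see this, insert in the definition of $F_\gamma$ a smooth cutoff in $y'$, at scale $L$, equal to $1$ on $Q$. This reproduces $F_\gamma$ by horizontal convolution with a kernel bounded by $CL^2(1+L|\zeta|)^{-3}$. That majorant changes by a bounded factor under shifts of length $3/L$, so Minkowski's inequality gives (4.4).

### 4.2. From line integrals to lower bounds.

Let $M\ge M_0$ be a power of two, where $M_0\ge64$ is a sufficiently large absolute power of two. Define

$$\mathcal C_M=\{t\nu_\alpha:\ \alpha\in[0,1]^2,\ M\le t\le2M\},\qquad Xg(\alpha)=\int_M^{2M}g(t\nu_\alpha)\,dt .$$

We call $\alpha$ the *slope* of $t\nu_\alpha$. Integrals in $\alpha$ are over $[0,1]^2$ unless stated otherwise. On $\mathcal C_M$ we have $d\xi=t^2\,dt\,d\alpha$, and every coset of $\mathbb Z^3$ has $\asymp M^3$ points in $\mathcal C_M$. Hence

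$$\int Xg\,d\alpha\asymp M\|g\|_1\qquad\text{for periodic }g\ge0. \tag{4.5}$$

**Definition 4.1.** Let $0<\eta\le1$ and $\Gamma>0$. An *$(\eta,\Gamma)$-selection at scale $(L,M)$* is a family of measurable functions $\vartheta_\gamma:\mathcal C_M\to[0,1]$ such that

$$\sum_\gamma\int X(\vartheta_\gamma|F_\gamma|^2)\,d\alpha\ge\eta Mn^3, \tag{4.6}$$

$$\sum_\gamma\frac1{a_\gamma}\int X(\vartheta_\gamma|F_\gamma|)\,X(\vartheta_\gamma|F_\gamma|^2)\,d\alpha\le\Gamma Mn^3. \tag{4.7}$$

A selection thus retains a proportion of the energy while keeping the $L^1$ norms along lines small.

**Proposition 4.2.** *Suppose that $L^2M\ge n$ and that an $(\eta,\Gamma)$-selection exists at scale $(L,M)$. Let $H=c_1\eta/M$, with $c_1\le 1$ a sufficiently small constant. Then*

$$\mathbb E_{f\sim\pi_{L,H}}\,\sigma_N(S_\tau f)^2\gtrsim\eta^4\frac{n^2}M\qquad\text{for all }N\le c\,\eta^9\frac{Mn^2}{\Gamma^2}.$$

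**Proof.** Note that $H\le 1/M\le L^2/n$. Changing $\omega_Q$ from $0$ to $1$ in (4.1) adds the function

$$v_Q(y)=\rho_n(y)\,\mathbf 1[\beta<\nu_\alpha\cdot y\le\beta+Hb_Q(y')].$$

Put $Y_\gamma(\alpha,\beta)=\langle v_Q,\phi_i\rangle$. This is defined for all real $\beta$ and vanishes outside $[0,3n]$. Integrating first in $\beta$, we obtain

$$\sum_\gamma\iint|Y_\gamma|^2\,d\beta\,d\alpha\le\sum_Q\iint\|v_Q\|^2\,d\beta\,d\alpha\lesssim Hn^3. \tag{4.8}$$

The Fourier transform of $Y_\gamma$ in $\beta$ is

$$\widehat Y_\gamma(\alpha,t)=\sum_{y\in\Lambda}\rho_n(y)\overline{\phi_i(y)}\,e(-t\nu_\alpha\cdot y)\int_0^{Hb_Q(y')}e(ts)\,ds .$$

For $M\le t\le2M$ the last integral is $Hb_Q(y')+O(H^2M)\mathbf 1_Q(y')$. The upper frame bound therefore gives

$$\sum_\gamma|\widehat Y_\gamma(\alpha,t)-HF_\gamma(t\nu_\alpha)|^2\lesssim H^4M^2n^3. \tag{4.9}$$

We test $Y_\gamma$ against

$$Z_\gamma(\alpha,\beta)=\int_M^{2M}(\vartheta_\gamma F_\gamma)(t\nu_\alpha)\,e(t\beta)\,dt .$$

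We have $|Z_\gamma|\le X(\vartheta_\gamma|F_\gamma|)$ and $\int|Z_\gamma|^2d\beta\le X(\vartheta_\gamma|F_\gamma|^2)$. By (4.3) and (4.7),

$$\sum_\gamma\iint|Z_\gamma|^2\lesssim Mn^3,\qquad\sum_\gamma\frac1{a_\gamma}\iint|Z_\gamma|^3\le\Gamma Mn^3. \tag{4.10}$$

Plancherel's theorem, (4.6) and (4.9) show that, for small $c_1$,

$$\Pi:=\operatorname{Re}\sum_\gamma\iint Y_\gamma\overline{Z_\gamma}\ \ge\ HMn^3(\eta-CHM)\ \gtrsim\ \eta^2n^3. \tag{4.11}$$

We next bound $\Pi$ from above. Put $\epsilon_Q=2\omega_Q-1$ and

$$d_i=\sum_Q\epsilon_QY_{i,Q}=\langle g_{\alpha,\beta,\omega}-g_{\alpha,\beta,1-\omega},\phi_i\rangle,\qquad z_i=\sum_Q\epsilon_QZ_{i,Q}.$$

Let $\mu$ be the product of Lebesgue measure on $[0,1]^2\times[0,3n]$ with the law of $\omega$. Its mass is $3n$, and independence of the signs gives

$$\Pi=\operatorname{Re}\int\sum_id_i\overline{z_i}\,d\mu .$$

By Khintchine's inequality, Hölder's inequality and (4.2),

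$$\mathbb E_\omega|z_i|^3\lesssim\Big(\sum_Q|Z_{i,Q}|^2\Big)^{3/2}\le\sum_Q\frac{|Z_{i,Q}|^3}{a_{i,Q}} .$$

Take norms with respect to the product of $\mu$ and counting measure. Then (4.8) and (4.10) yield

$$\|d\|_2^2\lesssim Hn^3,\qquad\|z\|_2^2\lesssim Mn^3,\qquad\|z\|_3^3\lesssim\Gamma Mn^3 .$$

Let $T$ be the expectation in the statement, and let $I=I(\alpha,\beta,\omega)$ index the $2N$ largest $|d_i|$. Since $\omega$ and $1-\omega$ have the same law, (2.1) gives $\|d\,\mathbf 1_{I^c}\|_2^2\lesssim nT$. Apply Cauchy–Schwarz off $I$, and Hölder's inequality with exponents $2,6,3$ on $I$. We obtain

$$\eta^2n^3\lesssim(nT)^{1/2}(Mn^3)^{1/2}+(Hn^3)^{1/2}(nN)^{1/6}(\Gamma Mn^3)^{1/3}.$$

The sixth power of the last term is at most $\eta^3N\Gamma^2n^{16}/M$. Under the assumption on $N$ this is at most $c\,\eta^{12}n^{18}$, so the last term can be absorbed on the left. The result is $T\gtrsim\eta^4n^2/M$. □

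### 4.3. Selection at low frequencies.

When $M\le\sqrt L$, two typical lines of the family that meet on the torus meet only a bounded number of times. At each crossing we give the energy to the line that carries less energy in total.

**Proposition 4.3.** *If $M_0\le M\le\sqrt L$, there is a $(c,C\sqrt L)$-selection at scale $(L,M)$.*

**Proof.** For nonparallel $\xi,\tilde\xi\in\mathcal C_M$, let $r(\xi,\tilde\xi)$ count the $m\in\mathbb Z^3$ with $|m|\le8M$ that lie within $3/L$ of the plane spanned by $\xi$ and $\tilde\xi$. Write $\xi\sim\tilde\xi$ if

$$\xi-\tilde\xi\in\mathbb Z^3,\qquad\angle(\xi,\tilde\xi)\ge\delta,\qquad r(\xi,\tilde\xi)\le r_0 .$$

This relation is symmetric. We first show that, for suitable absolute constants $\delta$ and $r_0$,

$$\int_{\mathcal C_M}\#\{\tilde\xi:\tilde\xi\sim\xi\}\,d\xi\gtrsim M^6. \tag{4.12}$$

Choose nonparallel interior points $p,\tilde p$ of $M^{-1}\mathcal C_M$. Take $\delta$ so small that the balls of radius $2\delta$ about them lie in this set and are separated by an angle of at least $\delta$. Since primitive integer vectors have positive density, there are $\asymp M^3$ primitive $m$ with $|m-M(\tilde p-p)|\le\delta M$.

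Fix one such $m$, and let $\xi$ be uniform in the ball $|\xi-Mp|\le\delta M$. Then $\xi+m\in\mathcal C_M$, $|m|\asymp M$, and $\xi$ is at distance $\asymp M$ from the axis $\mathbb Rm$. Hence the angular position about this axis of the plane spanned by $\xi$ and $\xi+m$ has bounded density. A point at distance $d>0$ from the axis is therefore counted in $r(\xi,\xi+m)$ with probability $O(1/(Ld))$.

Among the integer points of length at most $8M$:

- $O(1)$ lie on the axis, since $m$ is primitive;
- $O(M)$ have $0<d\le1$, and each of these has $d\ge1/|m|$;
- $O(M4^j)$ have $2^{j-1}<d\le2^j$, for $2\le2^j\lesssim M$.

The mean of $r(\xi,\xi+m)$ is thus $O(1+M^2/L)=O(1)$. For large $r_0$, Markov's inequality gives $\xi\sim\xi+m$ with probability at least $1/2$. Summing over $m$ proves (4.12).

For $\xi$ of slope $\alpha$, put $E_\gamma(\xi)=X(|F_\gamma|^2)(\alpha)$. Define

$$\vartheta_\gamma(\xi)=\frac1{CM^3}\,\#\{\tilde\xi\sim\xi:\ E_\gamma(\tilde\xi)\ge E_\gamma(\xi)\},$$

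with $C$ large enough that $\vartheta_\gamma\le1$. Every related pair is counted in at least one of its two orders, and $|F_\gamma|$ has the same value at both points. Consequently

$$\int_{\mathcal C_M}\vartheta_\gamma|F_\gamma|^2\,d\xi\gtrsim M^{-3}\int_{\mathcal C_M}|F_\gamma(\xi)|^2\,\#\{\tilde\xi:\tilde\xi\sim\xi\}\,d\xi .$$

Summing in $\gamma$ and using (4.3) and (4.12) gives (4.6) with $\eta=c$.

To prove (4.7), fix $\gamma$ and $\alpha$ with $E:=X(|F_\gamma|^2)(\alpha)>0$. Partition $[0,1]^2$ into cells of side $1/(ML)$. Call a cell *heavy* if $X(|F_\gamma|^2)\ge E$ somewhere in it. Then $X((F_\gamma^*)^2)\ge E$ throughout that cell. By (4.4) and (4.5), there are $O(M^3L^2a_\gamma^2/E)$ heavy cells.

Fix a cell. Consider the pairs $(t,m)\in[M,2M]\times\mathbb Z^3$ such that $t\nu_\alpha\sim t\nu_\alpha+m$ and the slope of $t\nu_\alpha+m$ lies in the cell. If there are any, let $\alpha_0$ be the slope arising from one of them. For every such pair, $t\nu_\alpha+m$ is within $3/L$ of the line $\mathbb R\nu_{\alpha_0}$. In particular $m$ is within $3/L$ of the plane spanned by $\nu_\alpha$ and $\nu_{\alpha_0}$, so it has at most $r_0$ possible values. For each of them, the angle condition confines $t$ to an interval of length $O(1/L)$.

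Only heavy cells contribute to $\vartheta_\gamma$ on the line of slope $\alpha$. It follows that

$$X\vartheta_\gamma(\alpha)\lesssim M^{-3}\cdot\frac{M^3L^2a_\gamma^2}E\cdot\frac1L=\frac{La_\gamma^2}E .$$

By Cauchy–Schwarz, $X(\vartheta_\gamma|F_\gamma|)(\alpha)\lesssim\sqrt L\,a_\gamma$. This also holds if $E=0$. Together with (4.3), it gives (4.7). □

### 4.4. Analysis of the wrapped line transform.

For $M>\sqrt L$, typical lines meet many times, and we need finer information. Choose a nonnegative $\chi_1\in C_c^\infty((\frac12,3))$ equal to $1$ on $[\frac34,\frac52]$, and a nonnegative $\chi_2\in C_c^\infty(\mathbb R^2)$ equal to $1$ on $[0,1]^2$. For periodic functions, set

$$\widetilde Xg(\alpha)=\int g(t\nu_\alpha)\chi_1(t/M)\,dt,\qquad\mathcal B(g,u)=\int_{\mathbb R^2}\widetilde Xg\;\overline{\widetilde Xu}\;\chi_2\,d\alpha .$$

By Cauchy–Schwarz and periodicity, $\mathcal B$ is a bounded form on $L^2(\mathbb T^3)$. With $e_m(\xi)=e(m\cdot\xi)$, let $K(m,k)=\mathcal B(e_m,e_k)$ be its Hermitian matrix. For $m\in\mathbb Z^3\setminus\{0\}$, let $\operatorname{ht}(m)$ be the length of a primitive integer vector parallel to $m$.

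We use the following consequence of Pick's theorem, applied to the convex hull of the lattice points in question.

> **(P)** If a symmetric planar convex set of area $V$ contains two independent vectors of a lattice of covolume $\Delta$, then it contains $O(V/\Delta)$ points of that lattice.

**Lemma 4.4.** *We have $\sum_k|K(0,k)|\lesssim M^2$, and*

$$\sum_k|K(m,k)|\lesssim1+\frac M{\operatorname{ht}(m)}\qquad(m\ne0), \tag{4.13}$$

$$\sum_{0<|m|\le J}\ \sum_k|K(m,k)|^2\lesssim M^2J+J^2\qquad(J\ge1). \tag{4.14}$$

**Proof.** Write the two line parameters in $K(m,k)$ as $st$ and $t$, and put $\xi=t\nu_\alpha$. Then

$$K(m,k)=\frac1M\int_{1/6}^6\int_{\mathbb R^3}e\big(\xi\cdot(sm-k)\big)\,W_s(\xi/M)\,d\xi\,ds,$$

where $W_s(\xi)=\xi_3^{-1}\chi_1(\xi_3)\chi_1(s\xi_3)\chi_2(\xi'/\xi_3)$. These functions form a bounded subset of $C_c^\infty$, so

$$|K(m,k)|\lesssim M^2\int_{1/6}^6(1+M|sm-k|)^{-20}\,ds .$$

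This proves the assertion for $m=0$. For $m\ne0$ it gives

$$|K(m,k)|\lesssim\frac M{|m|}\Big(1+M\operatorname{dist}\big(k,[\tfrac16,6]\,m\big)\Big)^{-10}. \tag{4.15}$$

The terms with $|k|>12|m|$ have sum $O(|m|^{-8})$, which is acceptable in both estimates. From now on $|k|\le12|m|$.

There are $O(|m|/\operatorname{ht}(m))$ such $k$ on the line $\mathbb Rm$. They contribute $O(M/\operatorname{ht}(m))$ to (4.13). Writing $m=jq$ with $q$ primitive, we see that their contribution to (4.14) is at most

$$CM^2\sum_{j\ge1}\frac1j\sum_{0<|q|\le J/j}|q|^{-2}\lesssim M^2J .$$

For the other terms, let $\mathcal N(m,r)$ count the $k$ with $|k|\le12|m|$ and $0<\operatorname{dist}(k,\mathbb Rm)\le r$. We claim that

$$\mathcal N(m,r)\lesssim|m|(r+r^2),\qquad\sum_{J/2<|m|\le J}\mathcal N(m,r)\lesssim J^4r^2. \tag{4.16}$$

Put $h=\operatorname{ht}(m)$. The projection of $\mathbb Z^3$ onto $m^\perp$ is a lattice of covolume $1/h$, whose nonzero vectors have length at least $1/h$. A centered disc of radius $r$ contains $O(hr)$ nonzero points of this lattice if they are collinear, and $O(hr^2)$ otherwise, by (P). Each has $O(|m|/h)$ preimages of length at most $12|m|$. This proves the first bound.

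For a pair counted in the second bound, $m\times k$ is a nonzero integer multiple of a primitive vector $q$ with $|q|\le Jr$. Both $m$ and $k$ belong to $\mathbb Z^3\cap q^\perp$, which has covolume $|q|$. For each $q$ that occurs, (P) applied to the disc of radius $12J$ leaves $O(J^2/|q|)$ choices of $m$. For each $m$ that occurs with this $q$, (P) applied to a $24J\times2r$ rectangle leaves $O(Jr/|q|)$ choices of $k$. Since $\sum_{0<|q|\le Jr}|q|^{-2}\lesssim Jr$, the second bound follows.

Finally, combine (4.15) and (4.16) with $r=2^j/M$, $j\ge0$. The remaining contribution to (4.13) is at most

$$C\sum_{j\ge0}2^{-10j}M\big(2^j/M+4^j/M^2\big)\lesssim1 .$$

The remaining contribution of the shell $J/2<|m|\le J$ to (4.14) is at most

$$C\frac{M^2}{J^2}\sum_{j\ge0}2^{-20j}J^4\frac{4^j}{M^2}\lesssim J^2 .$$

Summing over dyadic shells completes the proof. □

### 4.5. Selection at high frequencies.

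The estimate (4.14) handles the part of $F_\gamma$ that is large compared with $a_\gamma$.

**Proposition 4.5.** *Let $M\ge\max\{M_0,\sqrt L\}$, $D=M/\sqrt L$ and $0<\eta\le 1$. Suppose that*

$$\sum_\gamma\int_{\mathbb T^3\cap\{|F_\gamma|>Da_\gamma\}}|F_\gamma|^2\ge\eta n^3 .$$

*Then there is a $(c\eta,C\sqrt L)$-selection at scale $(L,M)$.*

**Proof.** Take $\vartheta_\gamma=\mathbf 1[|F_\gamma|>Da_\gamma]$. Condition (4.6) follows from (4.5). Define the periodic functions

$$G_\gamma=\vartheta_\gamma|F_\gamma|,\qquad G_\gamma^*=F_\gamma^*\,\mathbf 1[F_\gamma^*>Da_\gamma].$$

Let $g_\gamma$ be the convolution of $G_\gamma^*$ with the product Fejér kernel of order $L$. It is nonnegative and has spectrum in $|m|\le2L$. By (4.4),

$$\|g_\gamma\|_2\lesssim a_\gamma,\qquad\|g_\gamma\|_1\le\frac{\|F^*_\gamma\|_2^2}{Da_\gamma}\lesssim \frac{a_\gamma}D. \tag{4.17}$$

The Fejér kernel is $\gtrsim L^3$ on the cube $\|\zeta\|_\infty\le1/(2L)$. For $\zeta$ in this cube and $\alpha\in[0,1]^2$, the points $t\nu_\alpha+\zeta$ and $(t+\zeta_3)\nu_\alpha$ differ by a horizontal vector of length less than $3/L$. Therefore

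$$g_\gamma(t\nu_\alpha)\gtrsim L\int_{|s|\le1/(2L)}G_\gamma((t+s)\nu_\alpha)\,ds .$$

Integrating over $M-1\le t\le2M+1$ gives $XG_\gamma\lesssim\widetilde Xg_\gamma$. Thus the left side of (4.7) is at most

$$C\sum_\gamma a_\gamma^{-1}\mathcal B(g_\gamma,|F_\gamma|^2).$$

Put $K_m=\sum_kK(m,k)e_k$ and $V=\big(\sum_{0<|m|\le2L}|K_m|^2\big)^{1/2}$. Lemma 4.4 and the assumption $L\le M^2$ give

$$\|K_0\|_\infty\lesssim M^2,\qquad\|V\|_1\le\|V\|_2\lesssim M\sqrt L .$$

By Cauchy–Schwarz in $m$ and (4.17),

$$\mathcal B(g_\gamma,|F_\gamma|^2)=\int_{\mathbb T^3}|F_\gamma|^2\sum_m\widehat g_\gamma(m)K_m\ \lesssim\ a_\gamma\int_{\mathbb T^3}|F_\gamma|^2\Big(\frac{M^2}D+V\Big).$$

The function $V$ does not depend on $\gamma$. We may therefore divide by $a_\gamma$ and sum under the integral, using the pointwise bound (4.3). The result is $O(M\sqrt L\,n^3)$, as required. □

The estimate (4.13) handles the part of $F_\gamma$ between two levels. Here the bound does not depend on $L$.

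**Proposition 4.6.** *Let $M\ge M_0$, $0\le D_1<D_2$ and $0<\eta\le 1$. Put $\Omega_\gamma=\{D_1a_\gamma<|F_\gamma|\le D_2a_\gamma\}$, and suppose that*

$$\sum_\gamma\int_{\mathbb T^3\cap\Omega_\gamma}|F_\gamma|^2\ge\eta n^3 .$$

*Then there is a $(c\eta,\Gamma)$-selection at scale $(L,M)$ with*

$$\Gamma=C\Big(\frac M{\max\{1,D_1\}}+\frac{D_2}{\sqrt M}\Big).$$

**Proof.** We first remove the directions that are nearly orthogonal to short integer vectors. Let $h_0=c_2\sqrt M$, where $c_2\le1$ is a small absolute constant. With $q$ ranging over the primitive vectors of length at most $h_0$, put

$$\mathcal G=\Big\{\alpha\in[0,1]^2:\ \sum_q(M|q\cdot\nu_\alpha|)^{-2}\le1\Big\}.$$

If $\xi\in\mathcal C_M$ has slope outside $\mathcal G$, then

$$\sum_q\min\{1,4|q\cdot\xi|^{-2}\}\ge1. \tag{4.18}$$

Fix a coset of $\mathbb Z^3$ and a vector $q$. On this coset, $q\cdot\xi$ takes values in a translate of $\mathbb Z$. Each value is taken $O(M^2/|q|)$ times in $\mathcal C_M$. This follows from (P) applied to differences, since $\mathbb Z^3\cap q^\perp$ contains two independent vectors of length at most $|q|\le M$.

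Summing (4.18), we find that the number of points of the coset in $\mathcal C_M$ with slope outside $\mathcal G$ is at most

$$CM^2\sum_q|q|^{-1}\le CM^2h_0^2=Cc_2^2M^3 .$$

For small $c_2$, this is at most half of the points of the coset in $\mathcal C_M$. Hence

$$\vartheta_\gamma(t\nu_\alpha)=\mathbf 1_{\Omega_\gamma}(t\nu_\alpha)\,\mathbf 1_{\mathcal G}(\alpha)$$

satisfies (4.6) with $c\eta$ in place of $\eta$.

We claim that, for nonnegative $g,u\in L^2(\mathbb T^3)$,

$$\int_{\mathcal G}Xg\,Xu\,d\alpha\lesssim M^2\|g\|_1\|u\|_1+\sqrt M\,\|g\|_2\|u\|_2. \tag{4.19}$$

Write $g=g^\flat+g^\sharp$, where $g^\sharp$ contains the frequencies $m\ne0$ with $\operatorname{ht}(m)>h_0$. By (4.13) and Schur's test,

$$\int|\widetilde Xg^\sharp|^2\,d\alpha\le\mathcal B(g^\sharp,g^\sharp)\lesssim\sqrt M\,\|g\|_2^2 .$$

Also $|\widetilde Xe_m(\alpha)|\lesssim M(1+M|m\cdot\nu_\alpha|)^{-2}$. Thus, almost everywhere on $\mathcal G$,

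$$|\widetilde Xg^\flat|\lesssim M\|g\|_1\Big(1+\sum_q\sum_{j\ge1}(jM|q\cdot\nu_\alpha|)^{-2}\Big)\lesssim M\|g\|_1 .$$

Since $Xg\le\widetilde Xg$, the function $p_g=(Xg-CM\|g\|_1)_+$ satisfies $\|p_g\|_{L^2(\mathcal G)}\lesssim M^{1/4}\|g\|_2$. The same holds for $u$. Now

$$Xg\,Xu\le CM\|g\|_1\,Xu+CM\|u\|_1\,Xg+p_gp_u ,$$

and (4.19) follows from (4.5) and Cauchy–Schwarz.

Apply (4.19) with $g=|F_\gamma|\mathbf 1_{\Omega_\gamma}$ and $u=g^2$. These satisfy

$$\|g\|_1\le\frac{a_\gamma}{\max\{1,D_1\}},\qquad\|g\|_2\le a_\gamma,\qquad\|u\|_1\le a_\gamma^2,\qquad\|u\|_2\le D_2a_\gamma^2 .$$

Dividing by $a_\gamma$ and summing with the help of (4.2) proves (4.7). □

### 4.6. Proof of Theorem 3.4.

Let $M\ge M_0$ and $L$ be powers of two with $n/M\le L^2<4n/M$. We prove the following statement, for suitable constants $c_3,c_4\in(0,1)$.

> **Claim.** If $M\le c_3L$, there is a distribution $\pi$, independent of $\Phi$ and $\tau$, such that $\mathbb E_\pi\sigma_N(S_\tau f)^2\gtrsim n^2/M$ for all $N\le c_4Mn^2/L$.

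The Claim implies the theorem. Indeed, $Mn^2/L\ge\frac12(Mn)^{3/2}$. Given $N$, take the least power of two $M\ge M_0$ with $\frac12c_4(Mn)^{3/2}\ge N$. Then $M\asymp\max\{1,N^{2/3}/n\}$, and

$$M/L\le M^{3/2}n^{-1/2}\lesssim n^{-1/2}+Nn^{-2}.$$

Hence $M\le c_3L$ if $n_0$ is large and $c_0$ is small. Finally, $1/(nM)\asymp\min\{n^{-1},N^{-2/3}\}$.

If $M\le\sqrt L$, the Claim follows from Propositions 4.2 and 4.3. Assume from now on that $\sqrt L<M\le c_3L$, and put

$$D=M/\sqrt L,\qquad D'=\sqrt{ML}.$$

Then $1<D\le\sqrt M<D'$.

We use a second spatial scale, the power of two $L_0$ with $n\le L_0^2<4n$. It satisfies $16\le(L_0/L)^2\le4M$. For $P\in\mathcal Q_{L_0}$, denote the quantities of Section 4.1 by $F^0_{i,P}$ and $a^0_{i,P}$. Split

$$F^0_{i,P}=F^{\rm lo}_{i,P}+F^{\rm hi}_{i,P},\qquad F^{\rm lo}_{i,P}=F^0_{i,P}\,\mathbf 1\big[|F^0_{i,P}|\le D'a^0_{i,P}\big].$$

Let $\varepsilon>0$ be a small constant, to be fixed in Case 1.

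**Case 1: $\sum_{i,P}\|F^{\rm lo}_{i,P}\|_2^2<\varepsilon n^3$.** We verify the hypothesis of Proposition 4.5 at the smaller scale $L$.

Let $\mathcal Q'$ consist of the $Q\in\mathcal Q_L$ that lie in the central square, of side $L_0/2$, of some $P\in\mathcal Q_{L_0}$. The lower frame bound gives

$$\sum_i\sum_{Q\in\mathcal Q'}\|F_{i,Q}\|_2^2\ge\lambda\sum_{Q\in\mathcal Q'}\|w_Q\|^2\ge c_5n^3. \tag{4.20}$$

For such $Q\subset P$ we have $w_Q=b_Qw_P$. Hence $F_{i,Q}=U_QF^0_{i,P}$, where $U_Q$ multiplies the underlying sequence on $\Lambda$ by $b_Q$. Equivalently, $U_Q$ is horizontal convolution with $\widehat b_Q$, whose $L^1$ norm is an absolute constant. The $b_Q$ are at most $1$ and have disjoint supports. Consequently

$$\|U_QF^{\rm hi}_{i,P}\|_1\lesssim\|F^{\rm hi}_{i,P}\|_1\le\frac{a^0_{i,P}}{D'},\qquad\sum_{Q\subset P}\|U_QF^{\rm lo}_{i,P}\|_2^2\le\|F^{\rm lo}_{i,P}\|_2^2 .$$

Moreover,

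$$\int_{\mathbb T^3\cap\{|F_{i,Q}|\le Da_{i,Q}\}}|F_{i,Q}|^2\le Da_{i,Q}\|U_QF^{\rm hi}_{i,P}\|_1+a_{i,Q}\|U_QF^{\rm lo}_{i,P}\|_2 .$$

Each $P$ contains at most $4M$ squares $Q$, so $\sum_{Q\subset P}a_{i,Q}\le2\sqrt M\,a^0_{i,P}$. By (4.2) and Cauchy–Schwarz, the sum of the last display over $i$ and $Q\in\mathcal Q'$ is at most

$$C\Big(\frac{D\sqrt M}{D'}+\sqrt\varepsilon\Big)n^3=C\Big(\frac ML+\sqrt\varepsilon\Big)n^3 .$$

Fix $c_3$ and $\varepsilon$ so that this is at most $c_5n^3/2$. By (4.20), Proposition 4.5 provides a $(c,C\sqrt L)$-selection at scale $(L,M)$. Proposition 4.2 then gives the estimate in the Claim for a distribution $\pi'=\pi_{L,H}$ with $H\asymp1/M$.

**Case 2: $\sum_{i,P}\|F^{\rm lo}_{i,P}\|_2^2\ge\varepsilon n^3$.** We work at scale $L_0$, where the condition $L_0^2M'\ge n$ holds for every $M'\ge M_0$.

The range $(0,D']$ of the ratio $|F^0_{i,P}|/a^0_{i,P}$ is covered by the intervals

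$$(D,D'],\qquad I_0=(0,1],\qquad I_j=(2^{j-1},2^j]\quad(j\ge1,\ 2^{j-1}<D).$$

Either the first interval carries total energy at least $\varepsilon n^3/2$, or some $I_j$ carries at least $\varepsilon n^3/(4(j+1)^2)$.

In the first event, Proposition 4.6 gives a selection at scale $(L_0,M)$ with $\eta\asymp1$ and

$$\Gamma\lesssim M/D+D'/\sqrt M=2\sqrt L .$$

Proposition 4.2 gives the estimate in the Claim for a distribution $\pi''=\pi_{L_0,H}$ with $H\asymp1/M$.

In the second event, apply Proposition 4.6 with $M_j=M_02^{\lceil3j/2\rceil}$ in place of $M$. The resulting selection has

$$\eta_j\asymp(j+1)^{-2},\qquad\Gamma_j\lesssim M_j2^{-j}+2^jM_j^{-1/2}\lesssim2^{j/2}.$$

Proposition 4.2 applies to $\pi_j=\pi_{L_0,\,c_1\eta_j/M_j}$ for all $N\le c(j+1)^{-18}2^{j/2}n^2$. If $c_4$ is small, this includes every $N\le c_4n^2$, and hence every $N$ in the Claim. Since $4^j\le4D^2\le4M$, the conclusion is

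$$\mathbb E_{\pi_j}\sigma_N(S_\tau f)^2\gtrsim(j+1)^{-8}2^{-3j/2}n^2\gtrsim2^{j/4}\,\frac{n^2}M .$$

Which case occurs depends on $\Phi$ and $\tau$, but the distributions $\pi'$, $\pi''$ and $\pi_j$ do not. Let $\pi$ be the normalization of

$$\pi'+\pi''+\sum_j2^{-j/4}\pi_j .$$

This sum has bounded mass, so $\pi$ satisfies the Claim in every case. □

### 4.7. Proof of Theorem 3.5.

Let $W(x)=\prod_{j=1}^3\sin\pi x_j$, and write $m^+=m+(\frac12,\frac12,\frac12)$ for $m\in\mathbb Z^3$.

**Lemma 4.7.** *Let $\theta$ be a unit vector and let $\varphi:\mathbb R\to[0,1]$ be monotone. For every $J\ge1$, the function $W(x)\varphi(\theta\cdot x)$ can be approximated in $L^2([0,1]^3)$ by a combination of $J$ exponentials $e(m^+\cdot x)$ with squared error $O(1/J)$. The constant is absolute.*

**Proof.** On $[-2,2]$ expand $\varphi(t)=\sum_kc_ke(kt/4)$. Bounded variation gives $|c_k|\lesssim(1+|k|)^{-1}$. We also have

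$$\Big|\int_0^1\sin(\pi x)e(sx)\,dx\Big|\lesssim(1+|s|)^{-2}.$$

The coefficients $d_m$ of our function in the orthonormal basis $e(m^+\cdot x)$ therefore satisfy

$$|d_m|\le C\sum_k|c_k|\,p(m-k\theta/4),\qquad p(z)=\prod_{j=1}^3(1+|z_j|)^{-2}.$$

Both $\sum_kp(m-k\theta/4)$ and $\sum_mp(m-k\theta/4)^{3/4}$ are uniformly bounded.

Let $0<\epsilon\le1$. For a large constant $C'$, the terms with $|k|>C'/\epsilon$ contribute at most $\epsilon/2$ to the bound for each $|d_m|$. The other terms form a sequence in $m$ whose $\frac34$-th powers have sum at most

$$C\sum_{|k|\le C'/\epsilon}|c_k|^{3/4}\lesssim\epsilon^{-1/4}.$$

Hence $\#\{m:|d_m|>\epsilon\}\lesssim\epsilon^{-1}$. The $j$-th largest coefficient is thus $O(1/j)$, and the lemma follows. □

**Proof of Theorem 3.5.** Choose an even $L$ with $C_1nN^{-1/3}\le L\le2C_1nN^{-1/3}$, where $C_1$ is a large constant, and put $h=L/n$. We may assume $h\le1$, since the assertion is trivial for bounded $N$. Because $N\le n^2$, we have $L^3\ge n$, that is,

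$$L^{-2}\le h. \tag{4.21}$$

Let $u=S_\tau^\kappa f$. For $l\in\mathbb Z^3$, form the windowed block

$$u_l(k)=W\big(k^+/(2L)\big)\,u(lL+k),\qquad k\in\{0,\dots,2L-1\}^3 .$$

The exponentials $E_m(k)=e(m^+\cdot k/(2L))$, with $m$ taken modulo $2L$, are an orthogonal basis on this block. Each cosine in (2.4) is a combination of two one-dimensional exponentials of this kind, and different cosines use disjoint pairs. It follows that the map from $u_l$ to the coefficients of block $l$ in $\Phi_L$ has norm $O(1)$, and that it sends each $E_m$ to a vector with at most one nonzero entry. It therefore suffices to approximate the blocks using at most $N$ exponentials in total.

Let $\Omega_l=lL+[0,2L)^3$. Enlarge it by a bounded margin to a cube $\Omega_l^+$ containing $\Omega_l+\operatorname{supp}\kappa$. Only $O(h^{-3})$ blocks are nonzero. By the ball condition, only $O(h^{-2})$ of the cubes $\Omega_l^+$ meet $n\,\partial B$.

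Suppose first that $\Omega_l^+$ misses the surface. Then $u$ differs from a constant by $O(h)$ on the block. The window is a combination of eight exponentials $E_m$, so eight terms give squared error $O(L^3h^2)$.

Now suppose that $\Omega_l^+$ meets the surface. Replace $f_0$ and $f_1$ by constants, and $nB$ by a tangent half-space. Inside $\Omega_l^+$, the two sets differ only within a slab of thickness $O(L^2/n)$. The replacement thus changes $f(\cdot/n)$ by $O(L^3h)$ in squared $L^2(\Omega_l^+)$ norm. By Jensen's inequality, the same bound holds on $\Omega_l$ after averaging against $\kappa$.

The averaged approximation has the form $a+a'\varphi(\theta\cdot y)$, where $|a|,|a'|\le1$ and $\varphi$ is monotone with values in $[0,1]$. Apply Lemma 4.7 with $J=\lceil1/h\rceil$. We find that the function

$$W\big(y/(2L)\big)\int f\big((lL+y+s)/n\big)\,d\kappa(s),\qquad y\in[0,2L)^3,$$

is approximated by $O(1/h)$ exponentials $e(m^+\cdot y/(2L))$ with squared error $O(L^3h)$.

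Set $y=k+\tau$. Each exponential becomes a multiple of some $E_m$, and the integral in $\tau$ of the discrete squared error equals the continuous one. Replacing $W((k+\tau)/(2L))$ by $W(k^+/(2L))$ costs a further $O(L^3L^{-2})$, which is $O(L^3h)$ by (4.21).

Altogether we have used $O(h^{-3})$ terms, and this is at most $N$ if $C_1$ is large. The mean squared error is at most

$$C\big(h^{-3}L^3h^2+h^{-2}L^3h\big)\lesssim n^3h^2\lesssim n^3N^{-2/3}.\qquad\square$$

### 4.8. Proof of Proposition 3.6.

(a) By [10, Theorem 3.1], there is a Parseval frame of shearlets $(\psi_\mu)$ for $L^2(\mathbb R^3)$ in which the $j$-th largest coefficient of $f$ is $O(j^{-1}\log j)$ for $j\ge2$, uniformly over $\mathcal E^2(A)$. After a fixed dilation and translation of the frame, this holds uniformly for the functions $f_\tau=f(\cdot+\tau/n)$.

For $u\in\ell^2(\mathbb Z^3)$, let $\mathcal Iu$ be the function with spectrum in $\mathcal D=[-n/2,n/2]^3$ such that $\mathcal Iu(k/n)=u(k)$. The map $n^{3/2}\mathcal I$ is an isometry, so the vectors $n^{3/2}\mathcal I^*\psi_\mu$ form a Parseval frame of $\ell^2(\mathbb Z^3)$. By Poisson summation,

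$$\widehat{\mathcal IS_\tau f}(\xi)=\sum_m\widehat f(\xi+nm)\,e\big((\xi/n+m)\cdot\tau\big)\qquad\text{in }L^2(\mathcal D\times[0,1]^3).$$

Orthogonality in $\tau$ gives

$$\int\|\mathcal IS_\tau f-f_\tau\|_2^2\,d\tau=2\int_{\mathbb R^3\setminus\mathcal D}|\widehat f|^2\lesssim n^{-1}.$$

The last inequality follows from Plancherel's theorem by averaging the bound $\|f(\cdot+z)-f\|_2^2\lesssim|z|$ over $|z|\le1/n$. The same bound, with (2.3) and Jensen's inequality, gives

$$n^{-3}\int\|S_\tau^\kappa f-S_\tau f\|^2\,d\tau\lesssim n^{-1}.$$

Now keep the indices of the $N$ largest shearlet coefficients of $f_\tau$ and apply the triangle inequality.

(b) Use the discrete tensor-product Daubechies basis with two vanishing moments [5]. Stop at the first level $j_1\ge0$ at which at most $N/2$ scaling sequences meet $[-1,n]^3$. If $j_1=0$, the data can be kept exactly. Otherwise $2^{j_1}\lesssim nN^{-1/3}$.

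Keep those scaling coefficients, and every wavelet coefficient whose supporting cube meets $n\,\partial B-\tau$. There are $\sum_jO(n^24^{-j})$ of the latter, which is at most $N/2$ for large $C_0$. At level $j$ there remain $O(n^38^{-j})$ nonzero coefficients. By Taylor's theorem, each is $O(2^{3j/2}(2^j/n)^2)$. Their total energy is $O(n^3(2^{j_1}/n)^4)=O(n^3N^{-4/3})$.

(c) We use the classical hypercube argument [7, 11]. Let $v_1,\dots,v_J$ be disjointly supported sequences with $\|v_q\|^2\asymp V$. For any $u_0$ and independent uniform $\omega_q\in\{0,1\}$, we claim that

$$\mathbb E\,\sigma_N\Big(u_0+\sum_q\omega_qv_q\Big)^2\gtrsim JV\qquad\text{for }N\le cJ. \tag{4.22}$$

Put $d_i=\sum_q(2\omega_q-1)\langle v_q,\phi_i\rangle$ and $s_i^2=\mathbb E|d_i|^2$. Bessel's inequality gives $s_i^2\lesssim V$, and the frame bounds give $\sum_is_i^2\asymp JV$. Hence $\mathbb E\sum_i|d_i|^4\le3\sum_is_i^4\lesssim JV^2$. By Cauchy–Schwarz, the $2N$ largest entries carry mean energy $O(V\sqrt{NJ})$. This is at most half of the total when $N\le cJ$, and (2.1) gives (4.22).

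For the first bound, use (4.1) with $\alpha=0$, $\beta=n/2$ and $H=L^2/n$. Take $L$ to be a power of two comparable to a small constant multiple of $n/\sqrt N$. Vary $\omega_Q$ only on the $J\asymp(n/L)^2$ squares whose bulges lie where $\rho_n$ is constant. For $N\le cn$ we have $H\ge1$, so $V\asymp L^2H$ for every $\tau$. Thus $JV\asymp n^3/N$.

For the second bound, take $f_1=0$. Let $f_0$ be a random subsum of $J\asymp h^{-3}$ disjoint smooth bumps of width $h$ and height $ch^2$, where $h$ is a small constant multiple of $N^{-1/3}$. For $N\le c_0n^3$, the product $nh$ exceeds a large constant, so $V\asymp h^4(nh)^3$ for every $\tau$. Thus $JV\asymp n^3N^{-4/3}$. □

### 4.9. Proof of Theorem 3.3.

The upper bounds are Proposition 3.6(a) and Theorem 3.5. For the lower bound, take $M=M_0$ and the power of two $L$ with $n/M\le L^2<4n/M$. For large $n$, Proposition 4.3 gives an $(\eta,C\sqrt L)$-selection with $\eta\asymp1$.

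The function $\widehat\kappa$ is real analytic and $\widehat\kappa(0)=1$, so its zero set has measure zero. By (4.3), there is a constant $\delta_1>0$ such that the set $\{|\widehat\kappa|<\delta_1\}$ contributes at most $\eta Mn^3/2$ to (4.6). Therefore

$$\sum_\gamma\int X\big(\vartheta_\gamma|\widehat\kappa F_\gamma|^2\big)\,d\alpha\ge\eta'Mn^3,\qquad\eta'=\delta_1^2\eta/2 .$$

Repeat the proof of Proposition 4.2 with $H=c_1\eta'/M$ and two changes. Replace $v_Q(y)$ by $\int v_Q(y+s)\,d\kappa(s)$, and replace $F_\gamma$ by $\widehat\kappa F_\gamma$ in the definition of $Z_\gamma$.

Estimate (4.8) still holds by Jensen's inequality, and (4.10) holds because $|\widehat\kappa|\le1$. For $s\in\operatorname{supp}\kappa$ we have $w_Q(y+s)=w_Q(y)+O(1/L)$. The sets $\operatorname{supp}w_Q$, enlarged by a bounded margin, have bounded overlap. So (4.9) becomes

$$\sum_\gamma|\widehat Y_\gamma(\alpha,t)-H(\widehat\kappa F_\gamma)(t\nu_\alpha)|^2\lesssim H^2(HM+L^{-1})^2n^3 .$$

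Accordingly, (4.11) becomes

$$\Pi\ge HMn^3\big(\eta'-CHM-CL^{-1}\big)\gtrsim n^3$$

for small $c_1$ and large $n$. The upper estimate of $\Pi$ used only (4.2), (4.8), (4.10) and the linearity of sampling, and it is unchanged. We conclude that

$$\mathbb E_{f\sim\pi_{L,H}}\sigma_N(S_\tau^\kappa f)^2\gtrsim n^2\qquad\text{for }N\le cn^2/L,$$

for every $\lambda$-frame and every $\tau$. Since $L\asymp\sqrt n$, this proves the theorem. □

## 5. Discussion and Extensions.

### 5.1. Sparse expansions and sparse transforms.

Let $f_N^S$ be the continuous shearlet approximation in (1.1). Its samples are a combination of $N$ sampled shearlets, and (2.3) gives

$$n^{-3}\int\|S_\tau f-S_\tau f_N^S\|^2\,d\tau\lesssim N^{-1}(\log N)^2$$

at every resolution. At $N\asymp n^{3/2}$, this is smaller than $R(n,N)$ by a factor of at least $c\,n^{1/2}/(\log n)^2$. The sampled data therefore have sparse expansions, but no discrete frame with a fixed ratio of frame bounds has comparably sparse coefficients on the whole class. This contrasts with the continuum, where analysis and synthesis sparsity are equivalent for suitable planar shearlet frames [18].

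### 5.2. The assumptions and remaining questions.

The average over $\tau$ is needed only for the upper bounds. Without it, the worst case is decided by an exceptional alignment. In (4.1), take $\alpha=0$, $L=4$ and $H=16/n$, and place the plane at distance $H/2$ below a layer of sample points. The samples then contain $\asymp n^2$ independent bits. By (4.22), the normalized error is $\gtrsim n^{-1}$ for all $N\le cn^2$. A random offset makes such an alignment rare, and Theorem 3.4 shows what obstruction remains.

Several questions are left open. The block length in Theorem 3.5 depends on $N$, and we do not know whether one frame can be optimal throughout the third range. We have not described the transition between $c_0n^2$ and $C_0n^2$. For averaged samples we locate the end of the plateau, but do not determine the exact order beyond it. Finally, Theorem 3.3 does not cover an ideal low-pass filter, which is not compactly supported and produces no aliasing.
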